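# Perfect Gaussian Process Spatial Clustering: The Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised spatial clustering groups locations by the regression function that links covariates to a response. The existing guarantee for Gaussian Process Spatial Clustering (GPSC) requires nearly correct starting labels and regression functions that never meet. We remove both requirements and determine when perfect clustering is possible. Let $\rho$ measure the error of deciding between two known regression functions from one observation. If the cluster boundaries have smoothness $\alpha$, then all $n$ labels can be recovered with probability tending to one if and only if $n^{1/(1+\alpha)}\rho\to0$. A recursive version of GPSC attains this threshold with no logarithmic loss, for any fixed number of clusters, without knowing the functions or the noise level. For arbitrary partitions the threshold is $n\rho\to0$. We show that the original GPSC iteration attains it from any start with a small constant fraction of errors.

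## 1 Introduction

The effect of social and environmental conditions on health can change from one region to the next. An analyst who groups census tracts by this effect needs to know whether every tract, including those near a border, has been placed correctly.

GPSC (Anonymous, n.d., henceforth [GPSC]; see also Niu et al., 2025) alternates between fitting a Gaussian process (GP) to each cluster and moving each observation to the cluster that predicts it best. Theorems 3.3 and 3.4 of [GPSC] state that one step labels correctly if a ratio of misclustering counts is below $D_lE_l/(D_uE_u)$ minus a remainder. Here $D_l,D_u$ are unquantified bounds on the gradient of the GP predictor, and $E_l,E_u$ are the smallest and largest pointwise gaps between regression functions. The condition cannot hold once two functions meet, as they do in all three simulations of that paper. It also makes no use of the shapes of the clusters.

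Related work falls into three groups.

- **Spatially clustered regression.** Huang & Sang (2025) prove posterior contraction of the partition in linear models. Li & Ma (2026) bound the partition error of a neural estimator under a margin condition. Like the theory of boundary estimation (Korostelev & Tsybakov, 1993; Mammen & Tsybakov, 1995), these results control the size of the error rather than the event that no error occurs.
- **Mixtures of regressions.** Aragam & Yang (2023) estimate crossing nonparametric curves consistently. Alternating minimization is analyzed for linear models by Yi et al. (2014) and by Ghosh & Ramchandran (2020), who prove superlinear convergence. Ghosh (2026) treats gradient EM for parametric mixtures under pointwise separation. These three analyses use fresh samples at each step.
- **Exact recovery in networks.** Thresholds are often set by the test of one label given all the others (Abbe, 2018; Gaudio et al., 2024). Those models have pairwise observations, and the labels do not form geometric regions.

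Our method rests on a simple observation: a correctly labelled subsample determines the labels of most other sites by geometry alone, so the noisy response is needed only at the remaining sites. This screening idea comes from active and selective learning (Cohn et al., 1994; El-Yaniv & Wiener, 2010). We obtain the correct subsample by recursive majority voting, a device of von Neumann (1956).

In summary, we prove 1) a guarantee for arbitrary partitions without initialization or pointwise separation, 2) matching upper and lower bounds that, to our knowledge, give the first perfect clustering threshold for this model, and 3) a guarantee for the original iteration that involves neither $D_l$ nor $E_l$. Proofs are in Appendix C.

## 2 Model

### 2.1 Gaussian Process Regression

Let $\Omega\subset\mathbb R^p$. Let $K$ be the RBF kernel $\sigma^2e^{-|x-x'|^2/(2b)}$, or its sum with a polynomial kernel. Write $\mathcal N_K(\Omega)$ for its reproducing kernel Hilbert space, and fix $B>0$. For data $(X,Y)$ with distinct covariates, define

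$$\mathrm{GPR}(X,Y)=K(\cdot,X)\,(K(X,X)+\nu I)^{-1}Y,$$

where $\nu\ge0$ is the smallest nugget for which this function has norm at most $B$. An empty sample gives the zero function. For $\nu=0$ this is the interpolating predictor of [GPSC].

The fit minimizes the residual sum of squares (RSS) over $\{\|f\|_K\le B\}$. Indeed, either it interpolates, or it has norm $B$ and minimizes $\mathrm{RSS}(f)+\nu\|f\|_K^2$.

### 2.2 Recursive GP Spatial Clustering

Let $\mathcal S$ be the unit square with opposite sides identified. This avoids edge effects and includes every map in which a background cluster surrounds the others. A measurable partition $\mathcal S_1,\dots,\mathcal S_L$, with $L\ge2$, defines a label function $l(s)$. We observe independent copies of $(s,x,y)$, where

$$y_i=f_{l_i}(x_i)+\epsilon_i,\qquad l_i=l(s_i),\qquad \epsilon_i\sim N(0,\tau^2).$$

The noise is independent of $(s_i,x_i)$, and $\tau=0$ is allowed. A procedure *fails* unless it returns $l_1,\dots,l_n$ up to a renaming of the clusters.

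A *screening rule* $\Lambda$ measurably maps a set $T$ of labelled sites and a new site $s$ to a list $\Lambda(T,s)\subset\{1,\dots,L\}$. Renaming the labels in $T$ must rename the list in the same way. The *trivial rule* always lists every label.

**Algorithm 1** Recursive GPSC

**Input:** observations indexed by $I$, the numbers $L$ and $B$, a rule $\Lambda$, and an integer $m_0$.

1. If $|I|<3m_0$, return a labelling that minimizes the total RSS of the $L$ fits.
2. Otherwise split $I$ by index into $I_1,I_2,I_3$, with sizes differing by at most one.
3. For $a=1,2,3$:
   - Cluster $I_a$ recursively, and let $T_a$ be its labelled sites.
   - Fit $\hat f_j$ by GPR on cluster $j$ of $I_a$, for each $j$.
   - Give each $i\in I\setminus I_a$ the label $\arg\min_{j\in\Lambda(T_a,s_i)}(y_i-\hat f_j(x_i))^2$.
   - Let $\Pi_a$ be the resulting partition of $I$.
4. Return a partition that occurs at least twice among $\Pi_1,\Pi_2,\Pi_3$, or $\Pi_1$ if none does.

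Ties and empty lists are resolved arbitrarily. For fixed $m_0$, the algorithm uses $O(n)$ GP fits and $O(n\log n)$ evaluations of $\Lambda$.

## 3 Theory

Fix $\kappa\ge2L$. We make two assumptions.

- **(A1)** $\Omega$ is compact and satisfies an interior cone condition. The density of $(s,x)$ lies in $[1/\kappa,\kappa]$ on $\mathcal S\times\Omega$. Each $\mathcal S_j$ has area at least $1/\kappa$.
- **(A2)** $\|f_j\|_K\le B$ for all $j$, and $\sup_\Omega|f_j-f_k|\ge1/\kappa$ for $j\ne k$.

Thus the functions need only differ somewhere. They may cross or touch.

Throughout, $A>0$ is an arbitrary fixed exponent. Positive constants $c,C$ may depend on $\Omega,K,L,B,\kappa,A$ and, where relevant, on $\alpha,M,m_0$. They never depend on $n$, $\tau$, the functions or the partition.

**Definition 3.1.** With $\Phi$ the standard normal distribution function, the *overlap* is

$$\rho=\max_{j\ne k}\int_\Omega\Phi\Big(-\frac{|f_j(x)-f_k(x)|}{2\tau}\Big)\,dx,$$

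and $\rho=0$ when $\tau=0$.

**Definition 3.2.** A rule $\Lambda$ is *sound* for a partition if $l(s)\in\Lambda(T,s)$ whenever $T$ is correctly labelled. Its *ambiguity* is

$$a_n=1\vee\max_{m\le n}\ m\,\mathbb P\big(\Lambda(T_m,s)\ne\{l(s)\}\big),$$

where $T_m$ consists of $m$ independent, correctly labelled sites and $s$ is one more independent site.

**Theorem 3.3.** Assume (A1)–(A2), and let $m_0$ be a sufficiently large constant. For every partition, every rule sound for it, every $\tau\ge0$ and every $n$,

$$\mathbb P(\text{Algorithm 1 fails})\le C\,(a_n\rho+n^{-A}).\tag{1}$$

The factor $a_n$ counts the sites that geometry leaves undecided. The factor $\rho$ is the chance that the response misleads us at such a site. The trivial rule is always sound and has $a_n=n$. In particular, without noise every partition is recovered with probability $1-O(n^{-A})$.

**Definition 3.4.** We consider three kinds of classes $\mathcal P(\alpha,M)$, with $M\ge2$, each with its own rule.

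*Arbitrary boundaries* ($\alpha=0$). The class contains all partitions, and the rule is trivial.

*Lipschitz boundaries* ($\alpha=1$). Each $s\in\mathcal S_k$ is the apex of an open sector of radius and angle $1/M$ contained in $\mathcal S_k$. For each $t>0$, the points within distance $t$ of another cluster have area at most $Mt$. Corners and junctions are allowed. The rule lists $k$ if some sector of this size with apex $s$ contains no site of $T$ with another label.

*Smooth boundaries* ($\alpha>1$). Let $q=\lceil\alpha\rceil-1$. For each $k$ there is a function $\varphi_k$ on $\mathcal S$ with

$$\{\varphi_k>0\}\subset\mathcal S_k\subset\{\varphi_k\ge0\},\qquad \max(|\varphi_k|,|\partial_1\varphi_k|,|\partial_2\varphi_k|)\ge1.$$

Its partial derivatives of orders $0,\dots,q$ are bounded by $M$, and those of order $q$ are $(\alpha-q)$-Hölder with constant $M$. The rule lists $k$ if some polynomial $Q$ of degree at most $q$, with coefficients in $[-M,M]$, satisfies

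$$Q(0)\ge0,\qquad\max(Q(0),|\partial_1Q(0)|,|\partial_2Q(0)|)\ge1,\tag{2}$$

and, for every site of $T$, with $z$ its shortest displacement from $s$,

$$Q(z)\ge-2M|z|^\alpha\ \text{ if its label is }k,\qquad Q(z)\le2M|z|^\alpha\ \text{ otherwise}.\tag{3}$$

This can be checked with five linear programs in fixed dimension.

**Theorem 3.5.** Assume (A1)–(A2). Let $\alpha\in\{0\}\cup[1,\infty)$ and $\gamma=1/(1+\alpha)$, and let $M$ exceed a constant depending on $\alpha$ and $L$. Let $R_n$ be the infimum, over all procedures, of the worst failure probability over partitions in $\mathcal P(\alpha,M)$ that satisfy (A1). Then

$$(1-Cn^{-\gamma})\big(1-e^{-c\,n^\gamma\rho}\big)\ \le\ R_n\ \le\ C\,(n^\gamma\rho+n^{-A}).\tag{4}$$

The lower bound holds even if the functions, the density and $\tau$ are known. Algorithm 1 with the rule of Definition 3.4 attains the upper bound without knowing them.

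In particular, $R_n\to0$ **if and only if** $n^\gamma\rho\to0$, and $R_n\to1$ if $n^\gamma\rho\to\infty$.

To interpret (4), take fixed functions with $E_l=\min_{j\ne k}\inf_\Omega|f_j-f_k|>0$, as [GPSC] requires. By continuity and the Gaussian tail estimate, $\tau^2\log\rho\to-E_l^2/8$ as $\tau\to0$. The threshold is therefore sharp at

$$\tau_*^2=\frac{(1+\alpha)E_l^2}{8\log n}.$$

For any fixed $\eta>0$, we have $R_n\to0$ if $\tau\le(1-\eta)\tau_*$, and $R_n\to1$ if $\tau\ge(1+\eta)\tau_*$. For crossing functions, spatial regularity gains a power of $n$ (Section 4).

The last theorem concerns the original iteration. It fits each current cluster by GPR as in Section 2.1, relabels every point by its smallest residual, and reuses the same sample throughout.

**Theorem 3.6.** Assume (A1)–(A2). There is $c_0>0$ such that the following holds with probability at least $1-C(n\rho+n^{-A})$. From every initial labelling with at most $c_0n$ errors, the GPSC iteration has all labels correct at every step $t\ge C\log\log n$.

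The condition $n\rho\to0$ cannot be weakened here, because the lower bound in (4) persists when such an initial labelling is supplied (Appendix C.3). For the same reason, the limiting form of Theorem 3.4 of [GPSC], in which the noise term disappears, cannot yield perfect clustering at a fixed $\tau>0$.

## 4 Application to the Simulation Designs

We evaluate (4) for the three designs of [GPSC], with noise level $\tau\to0$. Their regression functions are polynomials, so (A2) holds once a cubic polynomial kernel is added to the RBF kernel. The disc and the ring belong to the smooth class for every $\alpha>1$, with suitable $M$. The moon has corners and belongs to the Lipschitz class. All three designs have $E_l=0$.

| Design | Differences $f_j-f_k$ | Order of $\rho$ | Arbitrary partitions | Using the boundary class |
|---|---|---|---|---|
| Disc | $\pm2x_1$ | $\tau$ | $\tau=o(n^{-1})$ | $\tau=o(n^{-1/(1+\alpha)})$ |
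| Ring | $\pm2x_1^3$ | $\tau^{1/3}$ | $\tau=o(n^{-3})$ | $\tau=o(n^{-3/(1+\alpha)})$ |
| Sun and moon | cubics with simple zeros | $\tau$ | $\tau=o(n^{-1})$ | $\tau=o(n^{-1/2})$ |

Each condition is necessary and sufficient for perfect clustering over the corresponding class.

## 5 Discussion

The difficulty of perfect spatial clustering is the product of a geometric term and a regression term. Learning the functions and finding a starting point cost only a constant factor and the remainder $n^{-A}$. Theorem 3.3 extends to any other family of maps for which a sound rule is available and its ambiguity can be bounded. Adaptation to unknown boundary smoothness and the extension to Matérn kernels remain open.

## A Appendix Overview

Appendix B describes the scope of the results. Appendix C proves three preliminary lemmas and then the three theorems.

## B Potential Limitations

Algorithm 1 takes $L$, $B$ and the boundary class as inputs. The constant $m_0$ is not explicit, and the cost of step 1 is exponential in it. We report no experiments. Theorem 3.6 needs a warm start and allows $O(\log\log n)$ steps rather than one.

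Assumption (A1) is stronger than the positivity assumption of [GPSC]. It ensures that the covariates of each cluster fill $\Omega$, which the argument there also needs. As in the theory of [GPSC], we regress on $x$ only.

We keep $(\sigma^2,b)$ fixed. However, the proofs use only two properties of a fit: it obeys the bound (5) below, and its RSS is at most that of each $f_j$. The parameters may therefore be re-estimated for every fit, within any compact subset of $(0,\infty)^2$ on which (A2) holds.

## C Proofs

### C.1 Preliminary Lemmas

Write $\|u\|_\infty=\sup_\Omega|u|$. Every $u\in\mathcal N_K(\Omega)$ extends to an entire function on $\mathbb C^p$ with

$$\sup_{|z|\le R}|u(z)|\le C_R\|u\|_K.\tag{5}$$

For the RBF kernel, expand $u$ in the features $\sigma e^{-\sum_i x_i^2/(2b)}x^{\mathbf k}/\sqrt{b^{|\mathbf k|}\mathbf k!}$, $\mathbf k\in\mathbb N_0^p$, and apply Cauchy–Schwarz. A polynomial kernel adds finitely many polynomial features. Cauchy's estimates then give $\|u\|_{C^r}\le C_r\|u\|_K$, with derivatives taken on a fixed ball containing $\Omega$.

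**Lemma C.1.** There is $\beta\in(0,1]$ such that, for $\|u\|_K\le2B$ and $t>0$, the set $E_t=\{x\in\Omega:|u(x)|\le t\}$ satisfies:

(a) if $\|u\|_\infty\ge1/\kappa$, then $|E_t|\le Ct^\beta$;

(b) if $|E_t|\ge|\Omega|/L$, then $\|u\|_\infty\le Ct^\beta$.

*Proof.* We use the minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). If $F$ is holomorphic on $|z|\le2eR$, $F(0)=1$ and $0<\eta\le1$, then

$$\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|\le2eR}|F(w)|$$

for $|z|\le R$ outside discs whose radii sum to at most $4\eta R$.

Let $R=\operatorname{diam}\Omega$ and $U=\|u\|_\infty=|u(x_0)|>0$, with $x_0\in\Omega$. By (5), there is a constant $C_0$ with $|u|\le C_0/e$ within complex distance $2eR$ of $\Omega$. Put $N=\log(C_0/U)\ge1$. Apply the theorem to $u(x_0+zv)/u(x_0)$ for each real unit vector $v$, and integrate in polar coordinates about $x_0$. Since $3e^3/2<31$,

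$$\big|\{x\in\Omega:|u(x)|<U(\eta/31)^N\}\big|\le C\eta.$$

For (a), we have $N\le N_0:=\log(C_0\kappa)$. Take $\eta=31(2\kappa t)^{1/N_0}$. If this exceeds one, the claim is trivial.

For (b), fix $\eta$ with $C\eta<|\Omega|/L$. Then $t\ge U(\eta/31)^N=U(U/C_0)^{\log(31/\eta)}$.

Let $\beta$ be the smaller of the two resulting exponents. ∎

For a sample of size $m$, write

$$|u|_j^2=\sum_{l_i=j}u(x_i)^2,\qquad\langle\epsilon,u\rangle_j=\sum_{l_i=j}\epsilon_iu(x_i),\qquad h_m=m^{-1/(4p)}.$$

**Lemma C.2.** Fix $A'>0$. With probability at least $1-Ce^{-cm^{1/4}}$, the noise vector has Euclidean norm $|\epsilon|\le2\tau\sqrt m$, and the following hold for all $j$.

(a) For all integers $r\ge1$, all $h\in[h_m,1]$ and all smooth $u$,

$$\|u\|_\infty\le C_r\big(h^{-p/2}m^{-1/2}|u|_j+h^r\|u\|_{C^r}\big).$$

(b) For all $u$ with $\|u\|_K\le2B$,

$$2\langle\epsilon,u\rangle_j\le\tfrac12|u|_j^2+C(\tau^2m^{1/4}+m^{-2A'}).$$

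*Proof.* (a) We use local polynomial reproduction (Wendland, 2004, Theorem 3.14). Suppose every point of $\Omega$ is within $h$ of a finite set $X\subset\Omega$, with $h$ small in terms of $r$ and $\Omega$. Then for each $x\in\Omega$ there are weights on the points of $X$ within $C_rh$ of $x$, with absolute sum at most $C_r$, that reproduce the value at $x$ of every polynomial of degree less than $r$. Taylor's theorem gives

$$\|u\|_\infty\le C_r\big(\max_X|u|+h^r\|u\|_{C^r}\big).$$

This inequality is trivial when $h$ is not small.

It suffices to treat dyadic $h\in[h_m/2,1]$. Take an $h$-net of $\Omega$ with at most $Ch^{-p}$ points. By (A1), Chernoff's inequality and a union bound, with the required probability every ball of radius $h$ about a net point contains at least $cmh^p$ covariates from each cluster. In each ball, select the covariate of cluster $j$ where $|u|$ is smallest. The selected points form a $2h$-net on which $|u|\le|u|_j/\sqrt{cmh^p}$. This proves (a).

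(b) Consider the piecewise polynomials of degree less than $r$ on the grid cubes of side $h_m$ that meet $\Omega$. They form a space of dimension at most $Cm^{1/4}$, and they approximate each $u$ uniformly within $Ch_m^r$. Let $P$ be the orthogonal projection onto their value vectors on cluster $j$. Conditionally on the design, chi-squared tail bounds give $|P\epsilon|\le C\tau m^{1/8}$ and $|\epsilon|\le2\tau\sqrt m$ with the required probability. Hence

$$\langle\epsilon,u\rangle_j\le C\tau m^{1/8}|u|_j+C\tau mh_m^r.$$

Choose $r$ with $mh_m^r\le m^{-A'}$, and apply Young's inequality to both terms. ∎

Define the *gap* and the *margin* of an observation by

$$\Delta=\min_{k\ne l(s)}|f_k(x)-f_{l(s)}(x)|,\qquad\mu=\Delta/2-|\epsilon|.$$

The conditional density of $x$ given $s$ is bounded above and below. So Lemma C.1(a) gives

$$\mathbb P(\Delta\le t\mid s)\le Ct^\beta.\tag{6}$$

If $\max_j\|\hat f_j-f_j\|_\infty\le\delta$, the triangle inequality gives

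$$|y-\hat f_k(x)|\le|y-\hat f_{l(s)}(x)|\text{ for some }k\ne l(s)\quad\Longrightarrow\quad\mu\le\delta.\tag{7}$$

Set $A_1=2+(A+1)/\beta$ and $\delta_m=\tau m^{-1/16}+m^{-A_1}$.

**Lemma C.3.** $\mathbb P(\mu\le\delta_m\mid s)\le C(\rho+m^{-A-1})$.

*Proof.* Suppose first that $\tau<m^{1-A_1}$. Then $|\epsilon|\le m^{2-A_1}$ except with probability $2e^{-m^2/2}$. When this bound holds, $\mu\le\delta_m$ forces $\Delta\le6m^{2-A_1}$, and (6) applies.

Otherwise $\delta_m\le\eta\tau$ with $\eta=2m^{-1/16}$. Given $(s,x)$, the probability is at most $2\Phi(\eta-t)$, where $t=\Delta/(2\tau)$. The derivative of $\log\Phi$ is at most $1+t$ on $[-t,\infty)$. Treating $t\le1/\eta$ and $t>1/\eta$ separately, we get

$$\Phi(\eta-t)\le e^3\Phi(-t)+\Phi(\eta-1/\eta).$$

The first term integrates over $x$ to at most $C\rho$. The second is at most $Cm^{-A-1}$. ∎

### C.2 Proof of Theorem 3.3

In Steps 1 and 2, $m$ exceeds a sufficiently large constant, and no constant depends on $m_0$.

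**Step 1: exhaustive search.** Let $A_2=1+L(A+1)/\beta^2$. We claim that if $\tau\le m^{-A_2}$, then minimizing the total RSS on $m$ points fails with probability at most $Cm^{-A}$.

Work on the event of Lemma C.2. Let $\hat l$ be a minimizer, with fits $\hat f_k$. Its RSS is at most that of the true labelling, which is at most $|\epsilon|^2$. So for all $i$,

$$|f_{l_i}(x_i)-\hat f_{\hat l_i}(x_i)|\le2|\epsilon|\le4\tau\sqrt m.\tag{8}$$

As in algebraic methods for mixed data (Ar et al., 1998), we eliminate the labels with a product. The function $F_j=\prod_k(f_j-\hat f_k)$ has bounded $C^r$ norm for every $r$. By (8), $|F_j|\le C\tau\sqrt m$ at the covariates of cluster $j$. Lemma C.2(a), with $h=h_m$ and $r$ large, gives $\|F_j\|_\infty\le Cm^{1-A_2}$.

At every $x$, some factor of $F_j$ is therefore at most $Cm^{(1-A_2)/L}$ in absolute value. One factor, with index $\pi(j)$, has this property on a set of measure at least $|\Omega|/L$. By Lemma C.1(b),

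$$\|f_j-\hat f_{\pi(j)}\|_\infty\le Cm^{-(A+1)/\beta}.$$

By (A2), $\pi$ is injective for large $m$, hence a permutation. If $\hat l_i\ne\pi(l_i)$, this bound and (8) give $\Delta_i\le Cm^{-(A+1)/\beta}$. By (6), the probability that any such $i$ exists is at most $Cm^{-A}$.

**Step 2: extending correct labels.** Fit $\hat f_j$ on $m$ points using their true labels, and put $u=\hat f_j-f_j$. RSS optimality gives $|u|_j^2\le2\langle\epsilon,u\rangle_j$. Apply Lemma C.2 with $A'=A_1+1$. Part (b) gives $|u|_j\le C(\tau m^{1/8}+m^{-A_1-1})$. Part (a), with $h=h_m$ and $r$ large, then gives

$$\|u\|_\infty\le C(\tau m^{-1/4}+m^{-A_1-1})\le\delta_m.$$

On this event, soundness and (7) show that a fresh point can be mislabelled only if both $\Lambda(T_m,s)\ne\{l(s)\}$ and $\mu\le\delta_m$. The first condition depends only on $T_m$ and $s$. By Lemma C.3, for $m\le n$ both occur with probability at most $C(a_n\rho/m+m^{-A-1})$.

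Thus up to $3m$ fresh points are all labelled correctly, however ties are broken, except with probability $C(a_n\rho+m^{-A})$.

**Step 3: the recursion.** Let $p_m$ be the failure probability on $m$ points, and put $w=a_n\rho$. We may assume $\tau\le(3m_0)^{-A_2}$, since otherwise $\rho\ge c$ and (1) is trivial.

Suppose the recursive call on $I_a$ succeeds. Its fits and lists are then those of the true labels, up to renaming. So $\Pi_a$ is correct unless the exceptional event of Step 2 occurs for $I_a$. That event is defined through the true labels, so its probability is bounded without conditioning on the recursion.

The vote can therefore fail only if two recursive calls fail or one of three exceptional events occurs. The calls use disjoint data and are independent. With Step 1, we obtain a constant $D$, independent of $m_0$, such that

$$p_m\le Dm^{-A}\qquad(m_0\le m<3m_0),$$

$$p_m\le3\max(p_{\lfloor m/3\rfloor},p_{\lceil m/3\rceil})^2+D(w+m^{-A})\qquad(3m_0\le m\le n).$$

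Choose $m_0$ so large that $2Dm_0^{-A}\le4^{-A}/12$. We may assume $2Dw\le4^{-A}/12$ and $n\ge m_0$, since otherwise (1) is trivial.

We show by induction that $p_m\le2D(w+m^{-A})$. Each part has size at least $\max(m_0,m/4)$. By the induction hypothesis, the quadratic term is at most

$$3\cdot\frac{4^{-A}}6\cdot2D(w+4^Am^{-A})\le D(w+m^{-A}).$$

This closes the induction. Taking $m=n$ proves (1). ∎

### C.3 Proof of Theorem 3.5

For the upper bound, Theorem 3.3 reduces the task to showing that each rule is sound and has $a_n\le Cn^\gamma$. This is immediate for $\alpha=0$.

**Upper bound for $\alpha=1$.** Soundness follows from the sector condition. Let $s$ be at distance $t\in(0,1]$ from the other clusters. Divide the disc of radius $t/M$ about $s$ into $\lceil4\pi M\rceil$ equal open sectors. Every sector tested by the rule contains one of them. If each contains a site, the list is $\{l(s)\}$. The list therefore differs from $\{l(s)\}$ with probability at most $Ce^{-cmt^2}$. Integrating over $s$ with the area bound $Mt$ gives $Cm^{-1/2}$, so $a_n\le C\sqrt n$.

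**Upper bound for $\alpha>1$.** If $s\in\mathcal S_k$, the Taylor polynomial of $\varphi_k$ at $s$ satisfies (2) and (3), because its remainder is at most $2M|z|^\alpha$. So the rule is sound.

Now let $\varphi_k(s)=-t<0$. We claim that

$$\mathbb P(k\in\Lambda(T_m,s))\le C\exp(-cmt^{1+1/\alpha}).\tag{9}$$

To see that this suffices, cover $\mathcal S$ by squares of a small fixed side. On each square, one of $|\varphi_k|,|\partial_1\varphi_k|,|\partial_2\varphi_k|$ stays above $1/2$. Hence $\{|\varphi_k|\le t\}$ has area at most $Ct$. Integrating (9) over $s$ and summing over $k$ gives $Cm^{-\alpha/(1+\alpha)}$, so $a_n\le Cn^\gamma$.

To prove (9), we find boundedly many regions, each of area at least $ct^{1+1/\alpha}$, such that $k$ is not listed when all of them contain a site. We first choose a small constant $\eta$ with $1/\eta$ an integer, and then a small constant $t_0$.

*Case $t<t_0$.* Constants in this case do not depend on $\eta$ until $\eta$ is fixed. After a translation and a symmetry of the square, $s=0$ and $\partial_2\varphi_k(0)\ge1$. By the implicit function theorem, on a fixed neighborhood of $0$ the function $\varphi_k$ has the sign of $z_2-\Gamma(z_1)$. Here $\Gamma$ has bounded Hölder norm of order $\alpha$, and $d:=\Gamma(0)\in[t/M,2t]$.

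Let $P$ be the Taylor polynomial of $\Gamma$ at $0$ of degree $q$. Put $h=\eta d^{1/\alpha}$, and introduce coordinates

$$z(\xi,\zeta)=\big(h\xi,\ P(h\xi)+d\zeta\big),\qquad(\xi,\zeta)\in[-1,1]^2.$$

For $t_0$ small, $d\le h\le\eta$ and the image lies in that neighborhood. We have $z(0,-1)=0$, $|z|\le Ch$, and $|\Gamma(h\xi)-P(h\xi)|\le C\eta d$. So $z\in\mathcal S_k$ when $\zeta>C\eta$, and $z\notin\mathcal S_k$ when $\zeta<-C\eta$.

Divide $[-1,1]^2$ into squares of side $\eta$. Their images are our regions, and each has area $\eta^3d^{1+1/\alpha}$. Suppose that each contains a site and that $Q$ satisfies (2) and (3). Define

$$G(\xi,\zeta)=F(\xi)+\lambda\zeta,\qquad F(\xi)=Q(h\xi,P(h\xi))/d,\qquad\lambda=\partial_2Q(0).$$

The coefficients of $Q$ are bounded, so $|Q(z(\xi,\zeta))/d-G(\xi,\zeta)|\le Ch\le C\eta$. Also $2M|z|^\alpha\le C\eta d$. Therefore

$$G(0,-1)\ge-C\eta,\qquad\operatorname{sign}(\zeta)\,G(\xi,\zeta)\ge-C\eta\ \text{ at all sites with }|\zeta|>C\eta.\tag{10}$$

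Let $\|G\|$ be the supremum norm on $[-1,1]^2$. Since $\deg F\le q^2$, we have $|\lambda|+|F'(0)|\le C\|G\|$. Moreover,

$$Q(0)\le d(\|G\|+C),\qquad|\partial_1Q(0)|\le\frac dh|F'(0)|+C|\lambda|+Cd.$$

Thus (2) gives $1\le C\|G\|+Cd$, and so $\|G\|\ge c$ for small $t_0$. Hence $G/\|G\|$ also satisfies (10), with a larger constant.

This is impossible for small $\eta$. Otherwise, let $\eta\to0$ and use compactness of the unit sphere in the finite-dimensional space of such polynomials. We obtain $G=F(\xi)+\lambda\zeta$ with $\|G\|=1$, $G(0,-1)\ge0$, and $\zeta G\ge0$ on the whole square. The last property forces $F=0$ and $\lambda\ge0$. Then $G(0,-1)\ge0$ forces $\lambda=0$, a contradiction. Fixing a sufficiently small $\eta$ proves (9) in this case.

*Case $t_0\le t\le M$.* Take a small constant $r$ with $4Mr<t_0$. The four discs of radius $r^2$ centered at displacements $(\pm r,0)$ and $(0,\pm r)$ from $s$ lie outside $\mathcal S_k$. By (2), any admissible $Q$ satisfies $Q\ge r-Cr^2>2M(2r)^\alpha$ on one of them. If all four contain a site, (3) fails. This completes the proof of (9).

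**Lower bound.** We use the bump construction familiar from boundary estimation (Korostelev & Tsybakov, 1993). We may assume that $\tau>0$ and $n$ is large. Let $(j,k)$ attain the maximum in Definition 3.1. Divide $\mathcal S$ into $L$ equal horizontal strips, with strip $j$ directly below strip $k$ along the line $z_2=v$. Put $N=\lceil n^\gamma\rceil$.

We construct disjoint sets $D_1,\dots,D_N$ in strip $k$, each of area between $c/n$ and $C/n$. Moving any subcollection of them to cluster $j$ will preserve (A1) and membership in $\mathcal P(\alpha,M)$.

For $\alpha=0$, take any disjoint sets of area $c/n$, with $c\le1/(2L)$. For $\alpha\ge1$, fix a smooth nonzero $\psi\ge0$ with compact support in $(0,1)$, and take

$$D_a=\{v\le z_2<v+N^{-\alpha}\psi(Nz_1-a+1)\}.$$

Any subcollection moves the boundary to $z_2=v+\Gamma(z_1)$, where $\Gamma$ has bounded Hölder norm of order $\alpha$ and $\sup|\Gamma|\le CN^{-\alpha}$. For $\alpha=1$, this gives the sector and area conditions for large $M$.

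For $\alpha>1$, describe the strips by smooth functions of $z_2$ with $\max(|\varphi|,|\varphi'|)\ge2$, chosen so that $\varphi_k=-\varphi_j=\lambda(z_2-v)$ near $v$. Subtract $\lambda\chi(z_2)\Gamma(z_1)$ from $\varphi_k$ and add it to $\varphi_j$. Here $\chi$ is a fixed smooth cutoff, supported where these functions are affine and equal to one near $v$. For large $M$ and $n$, the new functions satisfy Definition 3.4.

Now move each $D_a$ according to an independent fair coin. Let $N_1$ count the sets $D_a$ that contain exactly one site. Then $\mathbb EN_1\ge2c_1N$ for a constant $c_1>0$. Resampling one site changes $N_1$ by at most two, and does so with probability at most $CN/n$. The Efron–Stein inequality therefore gives $\operatorname{Var}N_1\le CN$. So with probability at least $1-C/N$, we have $N_1\ge c_1N$ and every strip contains a site outside $\bigcup_aD_a$.

Condition on such sites and on the covariates. The sites outside $\bigcup_aD_a$ fix the cluster names, so a perfect clustering determines the coins of all singly occupied sets. The pairs consisting of a coin and the responses in its set are independent of one another and of all other responses. The best probability of guessing these coins is therefore

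$$\prod_i\Big[1-\Phi\Big(-\frac{|f_j(x_i)-f_k(x_i)|}{2\tau}\Big)\Big],$$

where $i$ runs over the $N_1$ single occupants. Given the sites, the covariates are independent and have densities bounded below. The conditional expectation of the product is thus at most $e^{-cN\rho}$. The worst failure probability is at least the average over the coins, which proves (4). ∎

The unperturbed strips provide a labelling that reveals nothing about the coins. For any fixed $c_0>0$, it has at most $c_0n$ errors with probability tending to one, provided $c$ is small when $\alpha=0$. So a warm start does not change the threshold.

### C.4 Proof of Theorem 3.6

We may assume that $n$ is large and $n\rho\le1$. Then $\tau\le1$. Let $H=\{i:|\epsilon_i|>\Delta_i/4\}$. With probability at least $1-C(n\rho+n^{-A})$, all of the following hold:

1. The conclusions of Lemma C.2, with $m=n$ and $A'=A_1+1$.
2. $\mu_i>\delta_n$ and $|\epsilon_i|\le\tau\log n$ for all $i$.
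3. $\#\{i:\Delta_i\le t\}\le Cn(t^\beta+n^{-1/8})$ for all $t>0$.
4. $|H|\le Cn^{7/8}$.

Item 2 follows from Lemma C.3 and Gaussian tails. Item 3 follows from (6) and the Dvoretzky–Kiefer–Wolfowitz inequality. For item 4, note that $\Phi(-t/2)\le C\Phi(-t)^{1/8}$ for $t\ge0$. Jensen's inequality gives $\mathbb P(i\in H)\le C\rho^{1/8}\le Cn^{-1/8}$, and Hoeffding's inequality applies. The rest of the proof is deterministic.

Fix a current labelling and a cluster $k$. Let $W$ be the symmetric difference between the current and the true cluster $k$. Let $\hat f_k$ be the new fit, and put $u=\hat f_k-f_k$, $U=\|u\|_\infty$ and $e_i=y_i-f_k(x_i)$.

By RSS optimality, the sum of $u(x_i)^2-2e_iu(x_i)$ over the current cluster is nonpositive. Passing to the true cluster and using Lemma C.2(b), we obtain

$$|u|_k^2\le C(\tau^2n^{1/4}+n^{-2A_1-2})+2\sum_{i\in W}(U^2+2|e_i|U).\tag{11}$$

**Contraction.** Suppose the current labels were assigned by fits with uniform error at most $\delta\in[\delta_n,1]$. Every $i\in W$ is mislabelled, so $\mu_i\le\delta$ by (7). If also $i\notin H$, then $\Delta_i\le4\delta$ and $|\epsilon_i|\le\delta$.

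Moreover, $|e_i|\le|\epsilon_i|+2\delta$ on $W$. This is clear if $l_i=k$. Otherwise it holds because the previous fit of cluster $k$ had the smallest residual at $i$. By (11) and items 2–4,

$$\frac{|u|_k^2}{n}\le C\Big[\tau^2n^{-3/4}+n^{-2A_1-2}+(\delta^\beta+n^{-1/8})(U+\delta)U+\tau n^{-1/8}U\log n\Big].$$

Since $\delta\ge\delta_n$, we have $\tau\le\delta n^{1/16}$ and $n^{-A_1}\le\delta$. Setting $4\omega=\min(\beta,1/(32A_1))$, we get

$$|u|_k^2/n\le C(\delta^\beta+n^{-1/32})(U+\delta)^2\le C\delta^{4\omega}(U+\delta)^2.$$

Apply Lemma C.2(a) with $h=\delta^{2\omega/p}\ge h_n$ and $r\ge p/\omega$. This gives $U\le C\delta^\omega(U+\delta)+C\delta^2$. Hence there is a constant $\bar\delta\in(0,1)$ such that

$$U\le\delta^{1+\omega/2}\qquad\text{whenever }\delta_n\le\delta\le\bar\delta.\tag{12}$$

**The first fit.** By item 2, $|\epsilon_i|\le\Delta_i/2\le C$, so $|e_i|\le C$. Also $U\le C$. If the initial labelling has at most $c_0n$ errors, (11) gives $|u|_k^2/n\le C(c_0+n^{-3/4})$. Lemma C.2(a) with $r=1$ yields

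$$U\le C\big(h^{-p/2}(c_0+n^{-3/4})^{1/2}+h\big).$$

Choose $h$ and then $c_0$ small enough that $U\le\bar\delta$ for large $n$.

**Conclusion.** For large $n$ we also have $\delta_n\le\bar\delta$. By (12), all fits at step $t$ have uniform error at most

$$\max\big(\delta_n,\ \bar\delta^{\,(1+\omega/2)^{t-1}}\big).$$

Since $\delta_n\ge n^{-A_1}$, this equals $\delta_n$ for all $t\ge C\log\log n$. By (7) and item 2, every label is correct at each such step. ∎
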